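# A Short Proof of Franklin's Convergence Theorem for Karmarkar's Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear program in Karmarkar's form, with optimal value zero and a feasible center of positive cost, Franklin proved that every projective step with parameter $0<\alpha<1$ lowers the potential by an explicit amount. The amount exceeds $1-\ln 2$ when $\alpha=\frac12$. His proof rests on a sharp inequality for functions with a convex derivative. It is shown that both halves of that inequality follow from one application of Jensen's inequality. The convergence theorem is then derived with its original constants in every dimension.

**Key words.** linear programming, Karmarkar's algorithm, potential function, Jensen's inequality

**AMS subject classifications.** 90C05, 90C51, 26D15

## 1. Introduction

This note gives a simpler proof of a known result. In [5] Franklin analyzes Karmarkar's algorithm [6] by means of two theorems. The first finds the extreme values of $\sum g(x_i)$, for $g'$ convex, on a sphere that lies inside the unit simplex and has the same center. The second takes $g=\ln$ and bounds the progress of each iteration. We will prove both at full strength. Franklin credits Blair [2] and Padberg [10] with the resulting choice $\alpha=\frac12$.

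The difficulty lies in the first theorem. Our proof of it uses the coordinates of a point $p$ on the *inscribed* sphere of the simplex as weights. They are nonnegative, their sum is $1$, and the sum of their squares is $1/(n-1)$. So Jensen's inequality gives

$$\sum_{i=1}^n p_i\,g'(u+tp_i)\ \ge\ g'\Big(u+\frac{t}{n-1}\Big).\tag{1.1}$$

Integrating to the right of $t=0$ gives the minimum, and integrating to the left gives the maximum.

In § 2 we describe the spheres and state the inequality. Its proof takes a few lines and is written out in the Appendix.

In § 3 we define the iteration and check that it can always be carried out.

In § 4 we prove the convergence theorem and bound the number of iterations. We do not treat the reduction to projective form or the exact termination procedure of [5].

In § 5 we compare the proof with earlier ones and give the sources of its ideas.

Apart from elementary calculus, the proofs use only the Cauchy–Schwarz inequality and Jensen's inequality for finite sums: $\sum p_ih(y_i)\ge h(\sum p_iy_i)$ if $h$ is convex, $p_i\ge0$, and $\sum p_i=1$.

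## 2. An inequality on a sphere

Let $n\ge2$. Write $e=(1,\dots,1)^T$, $a=e/n$, and $r=(n(n-1))^{-1/2}$. For $0<\alpha\le1$ define

$$S_\alpha=\{x:\ e^Tx=1,\ |x-a|=\alpha r\}.\tag{2.1}$$

On the plane $e^Tx=1$ we have $|x-a|^2=|x|^2-1/n$. Thus the sets $S_\alpha$ with $0<\alpha<1$ are exactly the spheres of [5], on which $\sum x_i=1$ and $\sum x_i^2=\rho^2$ with $1/n<\rho^2<1/(n-1)$.

*Every point $p$ of $S_1$ satisfies*

$$\sum p_i=1,\qquad \sum p_i^2=\frac1{n-1},\qquad p_i\ge0.\tag{2.2}$$

The equations restate (2.1). The sign comes from Cauchy–Schwarz:

$$(1-p_i)^2=\Big(\sum_{j\ne i}p_j\Big)^2\le(n-1)\sum_{j=1}^n p_j^2=1.$$

If $x\in S_\alpha$, both of the points $a\pm(x-a)/\alpha$ lie on $S_1$ and so are nonnegative. Hence $|x_i-1/n|\le\alpha/n$. In particular, *$0<x_i<2/n$ on $S_\alpha$ when $\alpha<1$.*

**THEOREM 1** (Franklin). *Let $n\ge2$ and $0<\alpha<1$, and put*

$$u_1=\frac{1-\alpha}{n},\quad v_1=\frac1n\Big(1+\frac{\alpha}{n-1}\Big),\qquad u_2=\frac{1+\alpha}{n},\quad v_2=\frac1n\Big(1-\frac{\alpha}{n-1}\Big).$$

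*If $g$ is differentiable on $(0,2/n)$ and $g'$ is convex there, then every $x\in S_\alpha$ satisfies*

$$g(u_1)+(n-1)g(v_1)\ \le\ \sum_{i=1}^n g(x_i)\ \le\ g(u_2)+(n-1)g(v_2).\tag{2.3}$$

*Both bounds are attained on $S_\alpha$.*

*Example: the logarithm.* The function $g(t)=\ln(nt)$ has the convex derivative $1/t$. Therefore

$$\sum_{i=1}^n\ln(nx_i)\ \ge\ \ln(1-\alpha)+(n-1)\ln\Big(1+\frac{\alpha}{n-1}\Big)\qquad(x\in S_\alpha).\tag{2.4}$$

This is the case needed for the algorithm.

## 3. The projective step

The program to be solved is

$$\text{minimize } c^Tx\quad\text{subject to}\quad Ax=0,\quad e^Tx=1,\quad x\ge0.\tag{3.1}$$

As in [5, § 5], we assume that *the center $a$ is feasible, $c^Ta>0$, and the minimum cost is zero.* Let $x^*$ be an optimal solution.

Every feasible $x>0$ then has positive cost. Indeed, $(x-\tau a)/(1-\tau)$ is feasible for small $\tau>0$, and so $c^Tx\ge\tau c^Ta>0$.

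Fix $0<\alpha<1$ and start at $x^0=a$. From a feasible point $x^k>0$ the algorithm proceeds as follows.

(i) Put $D=\operatorname{diag}(x_1^k,\dots,x_n^k)$, so that $Da=x^k/n$.

(ii) Choose $\hat z$ to minimize $c^TDz$ among the points $z\in S_\alpha$ with $ADz=0$.

(iii) Put $x^{k+1}=D\hat z/(e^TD\hat z)$.

To see that step (ii) is possible, define

$$z^*=\frac{D^{-1}x^*}{e^TD^{-1}x^*},\qquad \theta=\frac{\alpha r}{|z^*-a|},\qquad z^1=a+\theta(z^*-a).\tag{3.2}$$

Here $z^*\ne a$, because $c^TDz^*=0<c^TDa$. Both $a$ and $z^*$ satisfy $ADz=0$ and $e^Tz=1$. Hence $z^1$ belongs to the compact set in step (ii), and a minimizer exists. By § 2 we have $\hat z>0$, so $x^{k+1}$ is again positive and feasible.

## 4. Decrease of the potential

Progress is measured by Karmarkar's potential

$$f(x)=\sum_{j=1}^n\ln\frac{c^Tx}{x_j}.\tag{4.1}$$

By § 3 it is finite at every iterate.

**THEOREM 2** (Franklin). *In the program (3.1), let $n\ge2$, let $a$ be feasible with $c^Ta>0$, and let the minimum cost be zero. If $0<\alpha<1$, then for all $k\ge0$*

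$$f(x^{k+1})\le f(x^k)-\varepsilon_n(\alpha),\tag{4.2}$$

*where*

$$\varepsilon_n(\alpha)=-n\ln\Big(1-\frac{\alpha}{n-1}\Big)+(n-1)\ln\Big(1+\frac{\alpha}{n-1}\Big)+\ln(1-\alpha).\tag{4.3}$$

*As $n\to\infty$, the numbers $\varepsilon_n(\alpha)$ decrease strictly to*

$$\varepsilon^*(\alpha)=2\alpha+\ln(1-\alpha).$$

*This limit is greatest at $\alpha=\frac12$, where it equals $1-\ln2=0.30685\ldots$.*

*Comparison with later bounds.* The value $\frac12$ is best for the estimate $\varepsilon^*$. By a finer analysis, Anstreicher [1] and McDiarmid [8] showed that the best guarantee for a single step, with the step length optimized, is about $0.72$. Their results are not used or reproved here.

*Proof of Theorem 2.* Multiplying $x$ by a positive number does not change $f(x)$. Therefore

$$f(x^{k+1})-f(x^k)=f(D\hat z)-f(Da)=n\ln\frac{c^TD\hat z}{c^TDa}-\sum_{j=1}^n\ln(n\hat z_j).\tag{4.4}$$

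We bound the first term by Karmarkar's argument, as Franklin does. The point $z^*$ in (3.2) is nonnegative with sum $1$, so

$$|z^*-a|^2=|z^*|^2-\frac1n\le1-\frac1n=(n-1)^2r^2.$$

Thus $\theta\ge\alpha/(n-1)$. Since $z^1$ is a candidate in step (ii),

$$0<\frac{c^TD\hat z}{c^TDa}\le\frac{c^TDz^1}{c^TDa}=1-\theta\le1-\frac{\alpha}{n-1}.\tag{4.5}$$

Now apply (4.5) to the first term of (4.4), and (2.4) with $x=\hat z$ to the second. The result is (4.2).

For the dependence on $n$, put $m=n-1$. Then

$$\varepsilon_n(\alpha)-\varepsilon^*(\alpha)=\int_0^\alpha\Big(\frac1{m-t}+\frac{2t^2}{m^2-t^2}\Big)\,dt,$$

because both sides vanish at $\alpha=0$ and have the derivative $\frac{m+1}{m-\alpha}+\frac{m}{m+\alpha}-2$. The integrand decreases strictly with $m$ and tends to zero uniformly on $[0,\alpha]$. Finally, $\varepsilon^*$ has the derivative $(1-2\alpha)/(1-\alpha)$, so its maximum is at $\alpha=\frac12$. ∎

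**COROLLARY.** *Under the assumptions of Theorem 2, with $\alpha=\frac12$,*

$$c^Tx^k\le\exp\Big(-\frac{k(1-\ln2)}{n}\Big)\,c^Tx^0.$$

*In particular, for $q>0$ we have $c^Tx^k\le2^{-q}c^Tx^0$ as soon as $k\ge2.2589\,nq$.*

*Proof.* From $\ln s\le s-1$ we get $\sum_j\ln(nx_j^k)\le0$. Hence

$$n\ln\frac{c^Tx^k}{c^Tx^0}=f(x^k)-f(x^0)+\sum_{j=1}^n\ln(nx_j^k)\le-k(1-\ln2).$$

The last assertion holds because $\ln2/(1-\ln2)<2.2589$. ∎

## 5. Earlier proofs

The passage from (2.4) to (4.2) is the usual one. The simplification is in Theorem 1, which is also an instance of Cîrtoaje's equal variable principle [4]. A Taylor estimate of the logarithm, as in [6], does not give the exact minimum (2.4). We know three earlier methods that do.

*Locating an extremal point.* Franklin first perturbs $g$ to make $g'$ strictly convex. He then uses a Jacobian and the inverse function theorem to show that an extremal point has only two distinct coordinates. A separate inequality in three variables decides how often each value occurs. For the logarithm, Rodin [12] uses Lagrange multipliers and then ranks $n-1$ critical values. Our proof treats an arbitrary point directly and has none of these steps.

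*Counting sign changes.* Brady [3, Theorem 5.2] proves a more general result, for any number of fixed power sums. He represents $g$ by an integral of truncated powers and counts the sign changes of a sequence of piecewise polynomials.

*Supporting parabolas.* The shortest earlier method known to us is the classical one for moment problems. One proves $x_i\ge u_1$, constructs the quadratic that meets $g$ at $u_1$ and is tangent to it at $v_1$, proves that it lies below $g$ to the right of $u_1$, and sums it over the coordinates. The work is in the third step. For smooth $g$ it is the remainder formula of Hermite interpolation, and in general it is a support theorem for functions with a convex derivative; see [7, Theorem 2 and Remark 4]. Our proof keeps only the first step, which is (2.2). It needs no interpolant and no remainder or support lemma, because it applies the convexity of $g'$ just as it is assumed.

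*Sources of the ideas.* The sign condition in (2.2) is the Laguerre–Samuelson inequality [13]. Jensen's inequality with weights proportional to the variable is a known way to get bounds from two moments; see Pittenger [11] and Merhav [9, § 2]. The closest argument is Brady's proof of [3, Corollary 4.4]. To show that a divided difference is nonnegative, he contracts the nodes toward the smallest one and differentiates, which lowers the order of convexity by one. We contract all $n$ coordinates toward the Laguerre–Samuelson bound $u_1$ or $u_2$ instead. With that center, the differentiated form of the sharp inequality is exactly Jensen's inequality (1.1). This observation is the contribution of the present note; we know of no earlier proof of Theorem 1 that uses it.

## Appendix

We add one family of examples to § 2 and prove the theorem stated there.

*Powers.* For $t>0$ the function $t^s$ has a convex derivative exactly when $s(s-1)(s-2)\ge0$. So (2.3) holds for $g(t)=t^s$ if $0\le s\le1$ or $s\ge2$, and it is reversed if $s\le0$ or $1\le s\le2$. These ranges correct those printed in the Appendix of [5], on which neither theorem depends.

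*Proof of Theorem 1.* Fix $x\in S_\alpha$. Let $\sigma=\alpha$ or $\sigma=-\alpha$, and put

$$u=\frac{1-\sigma}{n},\qquad v=u+\frac{\sigma}{n-1},\qquad p=a+\frac{x-a}{\sigma}.$$

The pair $(u,v)$ is $(u_1,v_1)$ in the first case and $(u_2,v_2)$ in the second. In both cases $x_i=u+\sigma p_i$, and $p$ lies on $S_1$, so that (2.2) holds. For $t$ between $0$ and $\sigma$ define

$$\Phi(t)=\sum_{i=1}^n g(u+tp_i)-g(u)-(n-1)\,g\Big(u+\frac{t}{n-1}\Big).$$

Each argument of $g$ lies between $u$ and some $x_i$, or between $u$ and $v$, and hence in $(0,2/n)$.

By (2.2), the $p_i$ are nonnegative weights with sum $1$, and $\sum p_i(u+tp_i)=u+t/(n-1)$. Jensen's inequality for the convex function $g'$ therefore gives

$$\Phi'(t)=\sum_{i=1}^n p_i\,g'(u+tp_i)-g'\Big(u+\frac{t}{n-1}\Big)\ge0.$$

Since $\Phi(0)=0$, the number

$$\Phi(\sigma)=\sum_{i=1}^n g(x_i)-g(u)-(n-1)g(v)$$

is nonnegative when $\sigma=\alpha$ and nonpositive when $\sigma=-\alpha$. These are the two inequalities (2.3).

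Equality holds at $x=(u,v,\dots,v)^T$. This point lies on $S_\alpha$, since it equals $a+\sigma(p-a)$ for the point $p=(0,1,\dots,1)^T/(n-1)$ of $S_1$. ∎
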